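# Transformers as In-Context Feature Selectors: Near-Optimal Generalization for Arbitrary Relevance Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A Transformer that serves many tasks has to infer from the prompt which features of an input matter. We study Gaussian classification tasks in which every input contains all $d$ features of an unknown orthonormal dictionary. The relevance of the features varies across training tasks according to an arbitrary bounded distribution. Two features belong to the same *group* if they are equally relevant in every training task. We prove that perturbed SGD, in polynomial time and from any initialization of the MLP, trains a simplified one-layer Transformer to learn every unseen task of constant norm from $O(k\log d)$ demonstrations. Here $k$ is the total size of the groups that the task uses. In the worst case, no architecture or training method improves on this by more than the logarithmic factor. The proof shows that every approximate second-order stationary point reached in training is a feature selector. We also show that attention-based matching needs $\Omega(d)$ demonstrations, and that kernel models need superpolynomial norm to succeed with polylogarithmically many.

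## 1 Introduction

In in-context learning (**ICL**), a trained Transformer solves a new task from a few labeled demonstrations. The same input can serve many tasks. A sentence has a topic, a sentiment and a tense, and only the demonstrations reveal which one is being asked for. Experiments show that trained Transformers can make such choices about as efficiently as the Lasso [6].

Li et al. [14, 13] analyzed the training of a nonlinear Transformer for multi-task classification and described the result as a feature selector. In their setting, each input contains one relevant pattern, and attention finds the demonstrations that share it with the query. Relevance is therefore fixed in the weights. The trained predictors of [5, 8, 26] also work by comparing the query with the demonstrations. The guarantees of [17, 18] need prompts of length polynomial in the dimension of the subspace shared by the training tasks. Logarithmic prompt lengths are known for constructed Transformers that are given the feature basis [1, 2, 15].

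This leaves a basic question open: *given a distribution of training tasks, which features can a Transformer learn to select in context, and from how many demonstrations?* We answer it, up to a logarithmic factor, for every relevance distribution in a Gaussian model. Our contributions are as follows.

**First, we prove a training guarantee that covers all testing tasks, together with a lower bound for all learners.** Features may have unequal frequencies and arbitrary dependence. The training tasks need not be sparse, and no feature needs to appear in isolation.

**Second, we characterize the optimization landscape.** A weighted sum of second-order conditions forces the MLP neurons to specialize to single groups of features.

**Third, we separate this mechanism from attention-based matching and from lazy training.** The first separation is exponential in the prompt length. The second is superpolynomial in the norm of the predictor.

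**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. $Z$ is a standard normal variable and $\bar\Phi(t)=\Pr(Z>t)$. The vectors $g,g_i$ are independent standard Gaussians. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2 Problem Formulation

A task is a vector $\theta\in\mathbb R^d$, where $d\ge3$. A prompt $P$ contains $l$ demonstrations $(x_i,y_i)$, half from each class, and a query $x_{l+1}$. The query label $y=y_{l+1}$ is uniform on $\{\pm1\}$. The query and a fraction $\alpha>0$ of the demonstrations in each class satisfy
$$x_i=y_i\theta+g_i. \tag{1}$$
The other demonstrations are distractors, with $x_i=g_i$. A learner that knows $\theta$ has error $\bar\Phi(\|\theta\|)$, so we measure a predictor $F$ by its excess error
$$\mathcal E(F;\theta,l)=\Pr(yF(P)\le0)-\bar\Phi(\|\theta\|).$$

The network has one softmax head, a skip connection and an MLP:
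$$h=\sqrt{l/2}\sum_{i=1}^l \operatorname{softmax}(\gamma y_i)\,x_i,\qquad F(\Psi;P)=\frac am\sum_{r=1}^m\phi(w_r^\top x_{l+1},\,w_r^\top h). \tag{2}$$
The trained parameters are $\Psi=(\gamma,w_1,\dots,w_m)\in\mathbb R^D$, with $D=md+1$ and $\|w_r\|=1$. Each $w_r$ represents two hidden units, with weights $\pm w_r$ and a fixed threshold $b\ge1$. We consider two MLPs.

- The **gated MLP** [20], with tied weights, has $\phi(u,v)=uS_b(v)$, where $S_b(v)=\mathrm{Relu}(v-b)-\mathrm{Relu}(-v-b)$.
- The **ReLU MLP** has $\phi(u,v)=\mathrm{Relu}(u+v-b)+\mathrm{Relu}(-u-v-b)$. It is an ordinary ReLU layer on the residual stream $x_{l+1}+h$.

Unlike in [14], the attention scores read only the labels, the value map is fixed, and the MLP sees the query.

**Training Algorithm.** Let $\Sigma=\frac1m\sum_rw_rw_r^\top$. We minimize the hinge loss with a soft orthogonality penalty,
$$\max\{0,1-yF(\Psi;P)\}+\frac{a\lambda}2\|\Sigma-I/d\|_F^2. \tag{3}$$
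Training starts from $\gamma=0$ and arbitrary unit vectors $w_r$. It runs for $n_e$ epochs of $T_0$ steps, so $T=n_eT_0$.

Each epoch begins by adding to $\Psi$ a perturbation that is uniform on $[0,\zeta/\sqrt D]^D$. Each step draws $B$ fresh prompts of length $l_{tr}$ and descends along the tangential part of the batch gradient, with step size $\eta/a$. Every $w_r$ is renormalized after each perturbation or step. The algorithm returns the parameters at the start of a uniformly random epoch.

## 3 Theoretical Results

### 3.1 Main Theoretical Insights

**P1. The cost of a feature is the size of its group.** A feature that the training tasks distinguish from all others costs $O(\log d)$ demonstrations. A feature in a group of size $k$ costs about $k$ demonstrations for every learner.

**P2. Attention pools and the MLP selects.** Attention averages one class. Each neuron specializes to one group and fires when the average shows that its direction is relevant.

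**P3. Selection needs more than matching, and it needs learned features.** Attention scores alone cannot achieve logarithmic prompt length. Neither can a fixed feature map with polynomial norm.

### 3.2 Training Data Modeling

Let $\mu_1,\dots,\mu_d$ be an unknown orthonormal basis of features. For each training prompt, draw a relevance vector $\omega$ from **any** distribution on $[0,\Lambda]^d$. Then draw the task
$$\theta\sim\mathcal N(0,\Omega),\qquad \Omega=\sum_j\omega_j\mu_j\mu_j^\top. \tag{4}$$
Indices $i,j$ belong to the same *group* if $\omega_i=\omega_j$ almost surely. Let $\mathcal A$ be the set of groups, and assume $|\mathcal A|\ge2$. Let $\Pi_A$ project onto $\mathrm{span}\{\mu_j:j\in A\}$, and define
$$\Delta=\min_{i,j\text{ in different groups}}\mathbb E(\omega_i-\omega_j)^2 .$$

If $\omega$ is the indicator of a fixed set, the two groups are the training-relevant and training-irrelevant features, as in [14]. If $\omega$ is the indicator of a random set, then $\mathbb E(\omega_i-\omega_j)^2$ is the probability that the set separates $i$ from $j$. In particular, $\lceil\log_2d\rceil$ sets, one for each binary digit of the index, make every group a singleton.

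Fix $\epsilon\in(0,1/2)$ and any number
$$K\ge \frac{d\,l_{tr}(1+\Lambda)e^{b^2}}{\epsilon\min\{1,\Delta\}}. \tag{5}$$
The right side is polynomial in the problem parameters when $b^2=O(\log(d/\epsilon))$. For the ReLU MLP only, we assume throughout that $b^2\ge12(1+\Lambda l_{tr})$.

### 3.3 Generalization with Sample Complexity Analysis

**Theorem 1.** *(In- and Out-of-Domain Generalization) Use the gated MLP with $b^2\ge2\log d$ and any even $l_{tr}\ge2$. There are hyperparameters depending only on $d,K,\epsilon$, with $m,B,T\le K^C$, for which the following holds with probability at least $1-\epsilon$. Simultaneously for all tasks $\theta\ne0$ and all testing lengths $l$, the returned model satisfies*
$$\mathcal E(F;\theta,l)\le\frac C{\|\theta\|^2}\left(\frac1{\alpha^2l}+\sum_{A\in\mathcal A}\min\Big\{\|\Pi_A\theta\|^2,\frac{b^2|A|}{\alpha^2l}\Big\}\right)+C\epsilon. \tag{6}$$

Take $b^2=2\log d$, and let $k$ be the total size of the groups with $\Pi_A\theta\neq0$. Then (6) is $O\big(k\log d/(\alpha^2l\|\theta\|^2)+\epsilon\big)$. When all groups are singletons, $k$ is the sparsity of $\theta$. This holds even if training uses only dense tasks and two demonstrations per prompt.

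A *single-feature task* is one of the $2d$ vectors $\pm\beta\mu_j$. On these tasks, the trained model is within a factor of two of the information-theoretic limit.

**Corollary 1.** *Suppose that all groups are singletons, $\alpha=1$ and $b^2=2\log d$. Fix $\beta,\delta_0>0$ and let $d\to\infty$.*

1. *If $l\ge(4+\delta_0)\beta^{-2}\log d$, the model of Theorem 1 has excess error $o(1)$ on every single-feature task.*
2. *If $l\le(2-\delta_0)\beta^{-2}\log d$, every predictor has average error at least $1/2-o(1)$ on these tasks.*

The ReLU MLP also selects features. We calibrate its output with a content-free query, an idea from [27]. Let $P^0$ be $P$ with its query replaced by zero.

**Theorem 2.** *(ReLU MLP) Let $b^2\ge8\log(d/\epsilon)$. With hyperparameters as in Theorem 1, the following holds with probability at least $1-\epsilon$. Let $\theta=\beta k^{-1/2}\sum_{j\in S}\pm\mu_j$, where $|S|=k$ and every $j\in S$ forms a singleton group. If $\alpha\sqrt l\ge2+4b\sqrt k/\beta$ and $\beta\sqrt l\le K$, then the predictor $F(\Psi;P)-F(\Psi;P^0)$ has excess error at most $C\epsilon$.*

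### 3.4 How Does the Trained Transformer Select Features?

We choose the output scale $a$ small enough that the hinge loss stays in its linear range. Training then ascends
$$J(\Psi)=\frac1a\mathbb E[yF(\Psi;P)]-\frac\lambda2\|\Sigma-I/d\|_F^2 .$$
Extend $J$ so that it is invariant under positive rescaling of each $w_r$. Call $\Psi$ *$\delta$-stationary* if $\|\nabla J\|\le\delta$ and $e^\top\nabla^2J\,e\le\delta$ for every unit tangent vector $e$.

Set $\epsilon_1=K^{-5}$. Call $\Psi$ a *selector* if there are unit vectors $\bar w_r$, each in the span of a single group, such that
$$\tanh\gamma\ge1-\epsilon_1,\qquad \frac1m\sum_r\|w_r-\bar w_r\|\le\epsilon_1,\qquad \Big\|\frac dm\sum_r\bar w_r\bar w_r^\top-I\Big\|\le\epsilon_1. \tag{7}$$
Thus attention concentrates on the positive class, the neurons specialize, and all directions are covered evenly.

**Proposition 1.** *There is an absolute constant $C_1$ with the following property. If $\lambda\ge K^{C_1}$, $m\ge\lambda^2$ and $\delta\le1/(m\lambda)$, then for either MLP, every $\delta$-stationary point with $\gamma\ge-1$ is a selector.*

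**Proposition 2.** *For either MLP, there are hyperparameters depending only on $d,K,\epsilon$, with $m,B,T\le K^C$, such that training returns a selector with probability at least $1-\epsilon$.*

### 3.5 Can Another Model Generalize from Shorter Prompts?

In this section $\alpha=1$.

**Theorem 3.** *(All Learners) Let $\mathcal A'$ be any partition of $[d]$, and let $\|\theta\|=\beta>0$. For every possibly randomized predictor $F$, there is a task $\theta'$ with $\|\Pi_A\theta'\|=\|\Pi_A\theta\|$ for all $A\in\mathcal A'$ and*
$$\mathcal E(F;\theta',l)\ge \frac{c\,e^{-\beta^2/2}}{\beta}\sum_{A\in\mathcal A',\,|A|\ge2}\min\Big\{\|\Pi_A\theta\|^2,\frac{|A|}l\Big\}. \tag{8}$$

**Remark 1.** Take $\mathcal A'=\mathcal A$. Then $\theta'=U\theta$ for an orthogonal map $U$ that preserves the span of every group. The dictionary $\{U\mu_j\}$ generates the same training distribution, and $\theta'$ has the same coefficients in it as $\theta$ has in $\{\mu_j\}$. Hence (8) applies to every pretraining method, even one with unlimited data that is told those coefficients.

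For fixed $\beta$, this matches the non-singleton terms of (6) up to $O(\log d)$. Merging the groups that a task uses into one part shows that the rate $k/l$ is also unavoidable in the worst case, whenever $2\le k\le l$.

**Theorem 4.** *(Attention-Based Matching) Let $W_1,\dots,W_H\in\mathbb R^{(d+2)\times d}$ and $W_S\in\mathbb R^{m\times d}$. Let $F$ be any measurable function of the demonstrations, the scores $(x_i^\top,y_i,1)W_tx_{l+1}$ for $i\le l$ and $t\le H$, and the vector $W_Sx_{l+1}$. For every integer $n\ge5(1+\beta^2)l$, its average error on single-feature tasks is at least*
$$\frac12-e^{-n/10}-\beta\sqrt{\frac{H(n+2)+m}{2\pi d}} .$$

For fixed $\beta$, any constant advantage over guessing therefore requires $Hl+m=\Omega(d)$. The architecture in equation (2) of [14] is the case $H=1$, $m=0$. On our data it needs $\Omega(d)$ demonstrations, whatever its weights and MLP width.

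**Theorem 5.** *(Fixed Features) Let $\varphi$ be a measurable map from prompts into the unit ball of a separable Hilbert space. Draw the dictionary uniformly at random, independently of $\varphi$. Put*
$$R=\beta\sqrt{l+1},\qquad p=\Big\lfloor\frac{\log d}{8\log(4R\log d)}\Big\rfloor,$$
*and assume $R,p\ge1$. With probability at least $1-d^{-1/8}$, every predictor $\langle f,\varphi(P)\rangle$ with $\|f\|\le d^{(p-1)/8}$ has average hinge loss at least $1-6d^{-1/8}$ on single-feature tasks.*

**Remark 2.** For fixed $\beta$ and polylogarithmic $l$, a fixed feature map of any depth needs norm $d^{\Omega(\log d/\log\log d)}$ to beat the zero predictor by a constant. In contrast, the proof of Corollary 1 shows that a rescaling of the trained model has hinge loss $\mathbb E(1-\beta-Z)_++o(1)$, which is small for large $\beta$.

## 4 Conclusion and Future Works

The groups defined by the training tasks determine how efficiently features can be selected in context. A one-layer Transformer attains this limit up to a logarithmic factor.

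The analysis assumes Gaussian inputs, an orthonormal dictionary, label-only attention scores and a fixed threshold. It also relies on the orthogonality penalty and a small output scale, and its polynomial exponents are large. Training the full attention matrices and the threshold remains open, as does the case of overcomplete dictionaries.

## A Proof of the main theorems

We begin with five lemmas. Lemma 1 is quoted, and the others are proved in Appendix B. Write
$$\kappa=\tanh\gamma,\qquad \rho_*=\alpha\sqrt{l/2},\qquad \rho=\kappa\rho_*,\qquad \sigma^2=(1+\kappa^2)/2,$$
$$w_{rj}=\mu_j^\top w_r,\qquad s_r=w_r^\top\Omega w_r,\qquad \Xi=\Sigma-I/d .$$
Matrix entries refer to the basis $\{\mu_j\}$.

**Lemma 1.** *(a) (Hypercontractivity [10]) If $q$ is a polynomial of degree at most $p$ in a standard Gaussian vector and $t\ge2$, then $\|q\|_{L^t}\le(t-1)^{p/2}\|q\|_{L^2}$.*

*(b) ([24]) For independent centered $X_j$ and $1\le t\le2$, we have $\mathbb E|\sum_jX_j|^t\le2\sum_j\mathbb E|X_j|^t$.*

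**Lemma 2.** *Given the task, $h=\rho\theta+\sigma g$, independently of the query. Under the training distribution, every unit vector $w$ satisfies*
$$\mathbb E[y\phi(w^\top x_{l+1},w^\top h)]=\mathbb E\chi(\kappa,w^\top\Omega w)$$
*for a smooth function $\chi(\kappa,s)$ on $[-1,1]\times[0,\Lambda]$. This function and its derivatives up to order three are bounded by $K^C$. Writing primes for derivatives in $s$,*
$$\partial_\kappa\chi\ge K^{-C}s\ \text{ for all }\kappa,\qquad \chi''\ge K^{-C}\ \text{ for }\kappa\ge1/2 .$$

**Lemma 3.** *At a $\delta$-stationary point, for every $r$ and $j$,*
$$2\mathbb E[\chi'(\kappa,s_r)(\omega_j-s_r)]+4w_{rj}^2\mathbb E[\chi''(\kappa,s_r)(\omega_j-s_r)^2]+2\lambda(w_r^\top\Xi w_r-\Xi_{jj})\le\frac{2\lambda}m+3m\delta. \tag{9}$$

**Lemma 4.** *Let $L\ge D$ bound $|J|$ and its first three derivatives within distance $1/2$ of the parameter set. Let $\eta=1/(4L)$ and $\delta\le1$. There are $T_0,\zeta$ with $T_0,\zeta^{-1}\le(L/\delta\epsilon)^C$ such that the following holds. Consider an epoch that starts at $\Psi$ and uses tangent estimates of $\nabla J$ with errors at most $\zeta^2/T_0$.*

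*(a) The epoch decreases $J$ by at most $9L\zeta^2$.*

*(b) If $\Psi$ is not $\delta$-stationary, the epoch increases $J$ by at least $(100/\epsilon-9)L\zeta^2$ whenever its perturbation lies in a certain set. This set depends only on $\Psi$ and has probability at least $1/2$.*

**Lemma 5.** *(a) For $0<\sigma\le1$ and all $t$,*
$$\mathbb E(S_b(t+\sigma Z)-t)^2\le e^{-b^2/2}+\min\{t^2,b^2+1\}.$$
*(b) For any fixed $v$ and $t>0$, the classifier $v^\top x_{l+1}$ has excess error at most $2\|v-t\theta\|^2/\|t\theta\|^2$.*

### A.1 Proof of Proposition 1

The right side of (9) is at most $5/\lambda$. We average (9) in two different ways.

**Coverage.** Average uniformly over $r$ and $j$. We have $\operatorname{tr}\Xi=0$ and $\frac1m\sum_rw_r^\top\Xi w_r=\langle\Xi,\Sigma\rangle=\|\Xi\|_F^2$. The terms involving $\chi$ are bounded by $K^C$. Therefore
$$\|\Xi\|_F^2\le K^C/\lambda. \tag{10}$$
For large $C_1$, this gives $\Sigma\succeq I/(2d)$.

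**Attention.** Since $(\omega_i-\omega_j)^2\le\Lambda(\omega_i+\omega_j)$, we have $\operatorname{tr}\mathbb E\Omega\ge\Delta/\Lambda$. Lemma 2 yields
$$\delta\ge\partial_\gamma J\ge(1-\kappa^2)K^{-C}\langle\mathbb E\Omega,\Sigma\rangle\ge(1-\kappa^2)K^{-C}.$$
The condition $\gamma\ge-1$ gives $1+\kappa\ge1/5$. Hence $1-\kappa\le K^C/\lambda\le\epsilon_1$. In particular, $\chi''\ge K^{-C}$.

**Specialization.** Now sum (9) with weights $w_{rj}^2/m$, which total one. The first term vanishes, because $\sum_jw_{rj}^2(\omega_j-s_r)=0$ for every $\omega$. The penalty term becomes
$$2\lambda\Big(\langle\Xi,\Sigma\rangle-\sum_j\Xi_{jj}\Sigma_{jj}\Big)=2\lambda\sum_{i\ne j}\Sigma_{ij}^2\ge0 .$$
It can therefore be dropped, however large $\lambda$ is. We obtain
$$\frac1m\sum_rQ_r\le \frac{K^C}\lambda,\qquad Q_r=\sum_jw_{rj}^4\,\mathbb E(\omega_j-s_r)^2. \tag{11}$$

Define
$$V_r=\sum_jw_{rj}^2\,\mathbb E(\omega_j-s_r)^2=\frac12\sum_{i,j}w_{ri}^2w_{rj}^2\,\mathbb E(\omega_i-\omega_j)^2 .$$
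Cauchy–Schwarz gives $V_r^2\le d\Lambda^2Q_r$. Let $A$ maximize $\|\Pi_Aw_r\|$, and put $\bar w_r=\Pi_Aw_r/\|\Pi_Aw_r\|$. Then
$$V_r\ge\frac\Delta2\Big(1-\sum_{A'\in\mathcal A}\|\Pi_{A'}w_r\|^4\Big)\ge\frac\Delta2\big(1-\|\Pi_Aw_r\|^2\big)\ge\frac\Delta4\|w_r-\bar w_r\|^2 .$$
By (11) and Jensen's inequality, $\frac1m\sum_r\|w_r-\bar w_r\|\le K^C\lambda^{-1/4}$. Combine this with (10) and $\|w_rw_r^\top-\bar w_r\bar w_r^\top\|\le2\|w_r-\bar w_r\|$. This proves (7) for large $C_1$. ∎

### A.2 Proof of Proposition 2

Take $\lambda=K^{C_1}$, $m=\lceil\lambda^2\rceil$ and $\delta=1/(m\lambda)$. By Lemma 2, Lemma 4 applies with $L=K^C$. Take its $\eta,T_0,\zeta$, and set $n_e=\lceil\zeta^{-2}\rceil$.

First consider training with the hinge replaced by $1-yF$. Each step adds $\eta$ times an unbiased estimate of $\nabla J$. Differentiation under the expectation is valid because $F$ is almost surely differentiable at each $\Psi$ and has an integrable local Lipschitz constant.

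Both $|F|/a$ and $\|\nabla F\|/a$ are at most $Cl_{tr}(1+\max_i\|x_i\|^2)$, whose second moment is at most $K^C$. By Chebyshev's inequality, some $B\le K^C$ makes all $T$ gradient errors at most $\zeta^2/T$, with probability at least $1-\epsilon/20$. Call this event $\mathcal G$.

By Markov's inequality, some $a\ge K^{-C}$ makes $|F|<1$ on all $BT$ prompts, with probability at least $1-\epsilon/20$. On that event, this process coincides with training on (3).

The perturbations of $\gamma$ are nonnegative, and $\partial_\gamma J\ge0$ by Lemma 2. Thus $\gamma\ge-1$ throughout training on $\mathcal G$.

Let $X$ count the epochs whose starting point is not $\delta$-stationary. Let $X'$ count those among them whose perturbation lies in the set of Lemma 4(b). Then $\mathbb EX\le2\mathbb EX'$. On $\mathcal G$, summing the changes of $J$ gives
$$\frac{100}\epsilon L\zeta^2X'-9L\zeta^2n_e\le2L\le2L\zeta^2n_e,$$
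so $X'\le0.11\epsilon n_e$. Hence $\mathbb EX\le0.32\epsilon n_e$.

The returned point is therefore $\delta$-stationary with $\gamma\ge-1$, except with probability at most $0.42\epsilon$. Proposition 1 completes the proof. ∎

### A.3 Proof of Theorem 1

By Proposition 2, it suffices to prove (6) for every selector. We have $F=\frac ad\hat\theta^\top x_{l+1}$, where
$$\hat\theta=\frac dm\sum_rw_rS_b(w_r^\top h).$$
Define $\bar\theta$ in the same way from the $\bar w_r$, and let $M=\frac dm\sum_r\bar w_r\bar w_r^\top$. Since $S_b$ is 1-Lipschitz and $S_b(0)=0$,
$$\|\hat\theta-\bar\theta\|\le2d\epsilon_1\|h\|. \tag{12}$$
Put $e_r=S_b(\bar w_r^\top h)-\rho\bar w_r^\top\theta$. Since $\|M\|\le2$,
$$\|\bar\theta-\rho M\theta\|^2=\Big\|\frac dm\sum_r\bar w_re_r\Big\|^2\le\frac{2d}m\sum_re_r^2. \tag{13}$$

Let $N_A$ be the set of neurons assigned to group $A$. Then
$$\frac dm\sum_{r\in N_A}(\bar w_r^\top\theta)^2\le2\|\Pi_A\theta\|^2,\qquad \frac dm|N_A|=\operatorname{tr}(\Pi_AM)\le2|A| .$$
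Apply Lemma 5(a) to each $e_r$, and use $de^{-b^2/2}\le1$. Together with (7), (12) and $\mathbb E\|h\|^2\le\rho^2\|\theta\|^2+d$, this gives
$$\mathbb E\|\hat\theta-\rho\theta\|^2\le C\Big(1+\sum_A\min\{\rho^2\|\Pi_A\theta\|^2,b^2|A|\}+\epsilon\rho^2\|\theta\|^2\Big).$$
The vector $\hat\theta$ is independent of the query, and $\rho^2\ge\alpha^2l/4$. Lemma 5(b) with $t=\rho$ now proves (6). ∎

### A.4 Proof of Corollary 1

For part 1, take $\theta=\beta\mu_j$; the other sign is symmetric. The assumption gives $\rho\beta\ge(1+\delta_1)b$ for some fixed $\delta_1>0$ and all large $d$.

The $j$th coordinate of $\bar\theta$ is $M_{jj}S_b(\rho\beta+\sigma Z)$, and $|S_b(\rho\beta+\sigma Z)-(\rho\beta-b)|\le|Z|$. The other coordinates have total second moment at most $2$, by the argument for (13). With (12), we obtain $\mathbb E\|\hat\theta/(\rho\beta-b)-\mu_j\|^2\to0$. Lemma 5(b) proves part 1. The same limit gives the hinge loss in Remark 2.

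For part 2, we use a classical sparse detection argument [9]. Let
$$z=(l+1)^{-1/2}\sum_{i=1}^{l+1}y_ix_i=R\theta/\beta+g,\qquad R=\beta\sqrt{l+1}. \tag{14}$$
The labels and the deviations of the $y_ix_i$ from their mean are independent of $z$, and their law does not depend on $\theta$. Thus $z$ is sufficient for $\theta$.

The likelihood ratio of the task mixture against $\theta=0$ is the average of the two sums $\frac1d\sum_je^{\pm Rz_j-R^2/2}$. By Lemma 1(b), the $t$th absolute central moment of each sum under $\theta=0$ is at most
$$C\exp\big((t-1)(tR^2/2-\log d)\big).$$
This tends to zero for a fixed $t>1$ close to one. The law of $(P,y)$ is therefore within total variation $o(1)$ of a law under which $y$ is independent of $P$. ∎

### A.5 Proof of Theorem 2

Again it suffices to consider a selector. Write $x=x_{l+1}$ and $\psi(t)=(|t|-b)_+$. The calibrated output, multiplied by $d/a$, is
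$$\frac dm\sum_r\big[\psi(w_r^\top(h+x))-\psi(w_r^\top h)\big].$$
Replacing every $w_r$ by $\bar w_r$ changes it by at most $d\epsilon_1(\|h+x\|+\|h\|)$. This has expectation at most $6dK\epsilon_1\le\epsilon^2$.

Neurons assigned outside $S$ have centered Gaussian arguments of variance at most $2$. Their total contribution has expected absolute value at most $Cde^{-b^2/4}\le C\epsilon^2$.

For $j\in S$, the signals in $\mu_j^\top h$ and $\mu_j^\top(h+x)$ have the sign of $\mu_j^\top\theta$. Their magnitudes are at least $(\rho-1)\beta/\sqrt k\ge2b$. With probability at least $1-2de^{-b^2/4}\ge1-2\epsilon^2$, all their noise terms have magnitude at most $b$. On this event, the neurons assigned to $S$ contribute exactly $v^\top x$, where
$$v=\sum_{j\in S}M_{jj}\operatorname{sign}(\mu_j^\top\theta)\mu_j .$$

By Lemma 5(b), $v^\top x$ has excess error at most $2\epsilon_1^2$. Also $\Pr(|v^\top x|\le\epsilon)\le2\epsilon$, because $\|v\|\ge1/2$. By Markov's inequality, the discarded terms exceed $\epsilon$ in magnitude with probability at most $C\epsilon$. Adding these bounds proves the theorem. ∎

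### A.6 Proof of Theorem 3

We bound the average risk under a prior, so $F$ may be taken deterministic and $\{\pm1\}$-valued.

In each part $A$ with $|A|\ge2$, give $|A|-1$ coordinates of $\theta'$ independent uniform values $\pm t_A$, where
$$t_A^2=\min\{\|\Pi_A\theta\|^2/|A|,\,1/l\}.$$
Fix the remaining coordinates so that all the required norms are correct.

Let $\theta''$ be an independent draw from the posterior given the demonstrations. The signs are independent under the posterior. If one has posterior probability $u$, the two draws disagree on it with probability $2u(1-u)\ge\min\{u,1-u\}$. The expectation of the right side is the Bayes error $\bar\Phi(\sqrt l\,t_A)\ge\bar\Phi(1)$. Hence
$$\mathbb E\|\theta'-\theta''\|^2\ge c\sum_{|A|\ge2}\min\{\|\Pi_A\theta\|^2,|A|/l\}. \tag{15}$$

Fix the demonstrations. Let $E$ be the set of queries $x$ on which $F$ differs from $\operatorname{sign}(\theta'^\top x)$, and let $q(\theta')=\Pr(g\in E)$. The conditional excess error is
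$$e^{-\beta^2/2}\,\mathbb E\big[\mathbb 1_E(g)|\sinh(\theta'^\top g)|\big]\ge\tfrac12\beta e^{-\beta^2/2}q(\theta')^2 .$$
Here we used $|\sinh t|\ge|t|$ and $\Pr(|Z|\le t)\le t$.

Two halfspaces through the origin disagree on Gaussian measure equal to their angle divided by $\pi$. Thus $q(\theta')+q(\theta'')\ge\|\theta'-\theta''\|/(\pi\beta)$, and
$$4\,\mathbb Eq(\theta')^2\ge\mathbb E\|\theta'-\theta''\|^2/(\pi\beta)^2 .$$
Combining these bounds with (15) proves (8). ∎

### A.7 Proof of Theorem 4

We couple the demonstrations so that they usually lie in a small subspace that is independent of the task.

Let $e=\theta/\beta$. Independently draw a standard Gaussian matrix $\Gamma\in\mathbb R^{n\times d}$ and a vector $\xi\sim\mathcal N(\beta(y_1,\dots,y_l),I_l)$. Let $E$ be the event $\|\xi\|\le\|\Gamma e\|$. Then
$$\Pr(E^c)\le\mathbb Ee^{\|\xi\|^2/4}\,\mathbb Ee^{-\|\Gamma e\|^2/4}=2^{l/2}e^{\beta^2l/2}(3/2)^{-n/2}\le e^{-n/10}.$$

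On $E$, take the reflection that sends $\Gamma e$ to $(\xi,\sqrt{\|\Gamma e\|^2-\|\xi\|^2},0,\dots,0)$, and let $O$ be its first $l$ rows. Off $E$, set $O=(I_l,0)$. Define
$$X=\xi e^\top+O\Gamma(I-ee^\top).$$
Given $e$, the matrix $\Gamma(I-ee^\top)$ is independent of $(\xi,O)$, and $OO^\top=I_l$. So the rows of $X$ have the law of the demonstration inputs. On $E$ we have $X=O\Gamma$.

Consequently, on $E$, the predictor reads the query only through its projection onto a subspace $\mathcal V$ determined by $\Gamma$. This subspace has dimension at most $H(n+2)+m$. The conditional error is then at least
$$\bar\Phi(\|\Pi_{\mathcal V}\theta\|)\ge\tfrac12-\|\Pi_{\mathcal V}\theta\|/\sqrt{2\pi}.$$
Since $\mathcal V$ is independent of $\theta$, we have $\mathbb E\|\Pi_{\mathcal V}\theta\|^2\le\beta^2(H(n+2)+m)/d$. The result follows. ∎

### A.8 Proof of Theorem 5

We reweight the data slightly so that the label becomes almost uncorrelated with the features.

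With $z$ as in (14), let $\bar\varphi(z)=\mathbb E[y\varphi(P)\mid z]$. By sufficiency, this function does not depend on the task or the dictionary. It satisfies $\|\bar\varphi\|\le1$. Also $\mathbb E\bar\varphi(g)=0$, because $y$ is independent of $P$ when $\theta=0$.

Put $e=\theta/\beta$ and $\ell=\log d$. By Jensen's inequality, the hinge loss is at least $\mathbb E(1-\langle f,\bar\varphi(Re+g)\rangle)_+$. The definition of $p$ gives $(4R\ell)^p\le d^{1/8}$ and $p\le\ell/8$.

**The weight.** Let $u_k=R^k\mathbb E_e[e^{\otimes k}]/k!$. For $k\ge1$ we have $\|u_k\|_F\le R^kd^{-1/2}$. For a tuple $\mathbf k=(k_1,\dots,k_r)$ of positive integers with sum $|\mathbf k|$, let $u_{\mathbf k}=u_{k_1}\otimes\cdots\otimes u_{k_r}$. With $\mathrm{He}_k$ the Hermite tensor of order $k$, define
$$q(g)=\sum_{|\mathbf k|\le p}(-1)^r\langle u_{\mathbf k},\mathrm{He}_{|\mathbf k|}(g)\rangle .$$
The empty tuple contributes $1$, so $\mathbb Eq=1$. There are $2^{k-1}$ tuples with sum $k$, and hence
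$$\|q-1\|_{L^2}\le d^{-1/2}\sum_{k=1}^p2^{k-1}R^k\sqrt{k!}\le d^{-1/2}(2R\sqrt p)^p .$$
Lemma 1(a) gives $\|q-1\|_{L^\ell}\le d^{-3/8}$. Thus the event $E=\{|q-1|\le d^{-1/8}\}$ satisfies $\Pr(E^c)\le d^{-\ell/4}\le d^{-2p}$.

**Cancellation.** Let $\mathsf T_k$ be the $k$th derivative at zero of $v\mapsto\mathbb E\bar\varphi(v+g)$. These are the Hermite coefficients of $\bar\varphi$. Hence $\mathsf T_0=0$, and Bessel's inequality gives $\|\mathsf T_k\|_F^2\le k!$.

Gaussian integration by parts and Taylor expansion give the absolutely convergent series
$$\Upsilon:=\mathbb E[q(g)\bar\varphi(Re+g)]=\sum_{|\mathbf k|\le p}(-1)^r\sum_{i\ge0}\mathsf T_{|\mathbf k|+i}[u_{\mathbf k}\otimes u_i].$$
Every nonempty tuple with sum at most $p$ appears twice with opposite signs: once with $i=0$, and once with $i$ as its last entry. The remaining nonzero terms correspond to distinct tuples with sum greater than $p$ and at most $p+1$ entries.

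**The remainder.** Let $t=\mu_{j_1}\otimes\cdots\otimes\mu_{j_k}$ for fixed indices, and let $t'$ be an independent copy. For a uniformly random orthogonal matrix $U$, Hölder's inequality gives
$$\|\mathbb E\,tt^\top\|_F^2=\mathbb E\langle t,t'\rangle^2=\mathbb E\prod_iU_{j_ij_i}^2\le\mathbb EU_{11}^{2k}\le(k/d)^k .$$
Therefore $\mathbb E\|\mathsf T_k[t]\|\le\sqrt{k!}\,(k/d)^{k/4}\le k!\,d^{-k/4}$, where we used $k!\ge k^{k/2}$.

For $|\mathbf k|=k$, the tensor $u_{\mathbf k}$ is $R^k/\prod_ik_i!$ times an average of tensors of the form $\pm t$. The multinomial theorem now gives
$$\mathbb E\|\Upsilon\|\le\sum_{k>p}\big((p+1)Rd^{-1/4}\big)^k\le\sum_{k>p}(d^{-1/8}/4)^k\le d^{-(p+1)/8}.$$
By Markov's inequality, $\|\Upsilon\|\le d^{-p/8}$ with probability at least $1-d^{-1/8}$.

**The loss.** For such a dictionary and every $\|f\|\le d^{(p-1)/8}$,
$$\begin{aligned}(1+d^{-1/8})\,\mathbb E(1-\langle f,\bar\varphi\rangle)_+&\ge\mathbb E[\mathbb 1_E\,q\,(1-\langle f,\bar\varphi\rangle)]\\&\ge1-\|f\|\|\Upsilon\|-(1+\|f\|)\|q\|_{L^2}\,d^{-p}\\&\ge1-5d^{-1/8}.\end{aligned}$$
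Dividing by $1+d^{-1/8}$ completes the proof. ∎

## B Proof of key lemmas

### B.1 Proof of Lemma 2

In a balanced prompt, the attention weights are $(1+\kappa y_i)/l$. Summing the signal and noise separately gives $h=\rho\theta+\sigma g$.

Now take $l=l_{tr}$, condition on $\omega$, and put $s=w^\top\Omega w$. Note that $\rho_*\ge\sqrt{2/l}$, because each class contains an informative demonstration.

**Gated MLP.** Let $\tau(V)=\bar\Phi(b/\sqrt V)$ and $V=\sigma^2+\rho^2s\in[1/2,1+\Lambda l]$. Stein's identity gives $\chi=2\rho s\tau(V)$. Direct differentiation shows
$$\tau'=\frac{b\,e^{-b^2/2V}}{2\sqrt{2\pi}V^{3/2}},\qquad\tau''=\frac{b^2-3V}{2V^2}\tau'\ge-\frac{3\tau'}{2V}.$$
Therefore
$$\partial_\kappa\chi=2\rho_*s\big[\tau+\kappa^2(1+2\rho_*^2s)\tau'\big]\ge2\rho_*s\tau .$$
For $\kappa\ge1/2$, the inequality $\rho^2s\le V$ gives
$$\chi''=2\rho^3(2\tau'+\rho^2s\tau'')\ge\rho^3\tau'.$$
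Both $\tau$ and $\tau'$ are at least $K^{-C}$ on the stated interval.

**ReLU MLP.** Let $G(V)=\mathbb E\,\mathrm{Relu}(\sqrt VZ-b)$. Conditioning on $y$ gives $\chi=G(V_+)-G(V_-)$, where
$$V_\pm=1+\sigma^2+(\rho\pm1)^2s\in[3/2,\,2+2\Lambda l]\subset(0,b^2/6].$$
On this interval, the derivatives
$$G'=\frac{e^{-b^2/2V}}{2\sqrt{2\pi V}},\qquad G''=\frac{b^2-V}{2V^2}G',\qquad G'''=\frac{b^4-6b^2V+3V^2}{4V^4}G'$$
are positive, and the first two are at least $K^{-C}$. Write $G'_\pm=G'(V_\pm)$. Then
$$\partial_\kappa\chi=\kappa(1+2\rho_*^2s)(G'_+-G'_-)+2\rho_*s(G'_++G'_-).$$
The first term is nonnegative, because $V_+-V_-=4\kappa\rho_*s$. For $\kappa\ge1/2$,
$$\chi''=(\rho+1)^4G''(V_+)-(\rho-1)^4G''(V_-)\ge8\rho\,G''(V_-).$$

In both cases, the upper bounds follow from the explicit formulas and $V\ge1/2$. ∎

### B.2 Proof of Lemma 3

Write $w=w_r$ and $\xi=\mu_j-w_{rj}w$, so that $\xi\perp w$ and $\|\xi\|^2=1-w_{rj}^2$. Move this neuron along $w+t\xi$. The objective depends on it through
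$$X(t)=\frac{(w+t\xi)(w+t\xi)^\top}{1+t^2\|\xi\|^2}.$$
At $t=0$, we have $\dot X=\xi w^\top+w\xi^\top$ and $\ddot X=2\xi\xi^\top-2\|\xi\|^2ww^\top$. Hence
$$\ddot X+2w_{rj}\dot X=2(\mu_j\mu_j^\top-ww^\top),\qquad\langle\Omega,\dot X\rangle=2w_{rj}(\omega_j-s_r),\qquad\|\dot X\|_F^2\le2 .$$
By the chain rule, $m(\ddot J+2w_{rj}\dot J)$ equals the left side of (9) minus $\frac\lambda m\|\dot X\|_F^2$. Stationarity gives $\ddot J+2w_{rj}\dot J\le3\delta$, which proves (9). ∎

### B.3 Proof of Lemma 4

We follow the improve-or-localize method of [11]. Let $u$ be the perturbation, $\Psi_0,\dots,\Psi_{T_0}$ the iterates after it, and $v_t$ the gradient estimates. Put $v=\nabla J(\Psi)$.

We have $\|\Psi_0-\Psi\|\le2\zeta$ and $\|v\|\le\|v_0\|+3L\zeta$. The perturbation therefore lowers $J$ by at most
$$\zeta\|v\|+L\zeta^2/2\le\tfrac\eta4\|v_0\|^2+8L\zeta^2 .$$
Normalization does not change $J$. By smoothness, step $t$ raises $J$ by at least $\frac\eta2\|v_t\|^2-\eta\zeta^4/T_0^2$. Summing gives
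$$J(\Psi_{T_0})-J(\Psi)\ge\frac1{16L}\sum_t\|v_t\|^2-9L\zeta^2. \tag{16}$$
This proves (a).

For (b), suppose that the asserted increase fails. Then (16) gives $\sum_t\|v_t\|^2\le1600L^2\zeta^2/\epsilon$. A tangent step followed by normalization moves at most $\eta\|v_t\|$. Thus, for all $t$,
$$\|\Psi_t-\Psi\|\le R_0:=12\zeta\sqrt{T_0/\epsilon},\qquad\|v\|\le4LR_0 .$$
Choose $T_0=\lceil C_2L^6/(\delta^4\epsilon)\rceil$ and $\zeta=c_2\epsilon\delta/(L^2T_0)$, with $C_2$ large and $c_2$ small. Then $4LR_0\le\delta$. If $\|v\|>\delta$, this is already a contradiction for every $u$.

Otherwise, the Hessian restricted to the tangent space has a unit eigenvector $e$ with eigenvalue $\nu>\delta$. Put
$$z_t=e^\top(\Psi_t-\Psi)+e^\top v/\nu .$$
The normalization errors and the normal component of $\Psi_t-\Psi$ are $O(R_0^2)$. Taylor expansion of $\nabla J$, together with $\eta L\le1$, gives
$$z_{t+1}=(1+\eta\nu)z_t+O(R_0^2),\qquad z_0=e^\top u+e^\top v/\nu+O(\zeta^2).$$

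Some coordinate of $e$ has magnitude at least $D^{-1/2}$, so $e^\top u$ has density at most $D/\zeta$. The set of $u$ with $|e^\top u+e^\top v/\nu|\ge\zeta/(4D)$ therefore has probability at least $1/2$. On this set,
$$|z_{T_0}|\ge(1+\eta\nu)^{T_0}\Big(\frac\zeta{4D}-\frac{CR_0^2}{\eta\delta}\Big)\ge\frac{\eta\delta T_0\zeta}{8D}>\frac{5LR_0}\delta .$$
This contradicts $|z_{T_0}|\le R_0+4LR_0/\delta$. ∎

### B.4 Proof of Lemma 5

Part (a) is the soft-thresholding bound underlying [4]. The risk is even in $t$. For $t\ge0$, its derivative is $2t\Pr(|t+\sigma Z|\le b)\in[0,2t]$, and its limit at infinity is $b^2+\sigma^2$. At zero it is at most
$$\frac2{\sqrt{2\pi}}\int_0^\infty u^2e^{-(u+b)^2/2}\,du\le e^{-b^2/2}.$$

For (b), put $\beta=\|\theta\|$ and $q=\|v-t\theta\|/(t\beta)$. The claim is trivial if $q^2\ge1/2$. Otherwise, the angle $\vartheta$ between $v$ and $\theta$ is acute and $\sin\vartheta\le q$. Then
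$$\bar\Phi(\beta\cos\vartheta)-\bar\Phi(\beta)\le\frac{\beta e^{-\beta^2/8}}{\sqrt{2\pi}}(1-\cos\vartheta)\le q^2 .$$
∎

## C Related works

**Theoretical study on in-context learning.** The closest training analyses are [14, 13] for multi-task classification and [5] for Gaussian class means. Their predictors belong to the class in Theorem 4. That theorem does not contradict [14, 13], whose inputs contain a single relevant pattern. In [25], a trained Transformer selects a fixed group of variables through its weights. The constructions in [1, 2, 15] select variables in context but do not analyze training. Kernel machines can perform in-context linear regression [23], and Theorem 5 shows a superpolynomial cost for them when prompts are short. That theorem is a margin-complexity bound in the spirit of [12], and its use of moment matching is related to [3].

**Sparse estimation and dictionary learning.** For singleton groups, the gated network implements a shrunken-centroid rule [22], and (6) is an oracle inequality of the type in [4]. Identifying sources from their varying variances is classical [19]. The landscape analysis of [21] assumes independent Bernoulli–Gaussian coefficients and treats one direction at a time, while [7] treats orthogonal tensor decomposition. Averaging second-order conditions in an overparameterized problem appears in [16]. The new step here is the weighting in (11). It cancels the first-order effect of unequal feature frequencies and makes the penalty contribute a nonnegative term, so Proposition 1 needs no sparsity, independence or exchangeability of the relevance vector.
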